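# A Tight Bandwidth–Time Law for Quantized Distributed Optimization over Dynamic Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that exchange real numbers over a switching network with algebraic connectivity at least $1/\tau$ can optimize in order $\tau$ rounds. We determine the time needed when each agent broadcasts one of $M$ symbols per round. For a fixed accuracy, dimension and condition number, the best deterministic guarantee that is independent of the number of agents is $\Theta(\tau(1+\tau/M^2)^2)$ rounds. One-bit messages therefore take cubic time, and $\frac12\log_2\tau$ bits, up to an additive constant, are necessary and sufficient to keep the unquantized speed. The lower bound allows arbitrary encoders, unlimited memory and unique identifiers. It is attained by anonymous agents using a logarithmic quantizer with periodically shifted thresholds. Given a bound on the network size, the same dynamics converge linearly to the exact optimizer for every $M\ge2$.

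## I. Introduction

Limited bandwidth and changing topology are two basic obstacles in distributed optimization, and each is well understood alone. Over switching networks with real-valued messages, the optimal number of rounds is proportional to the inverse connectivity $\tau$ [1]. Over a fixed graph, differential encoders give exact convergence [2], even with one bit [3]. Logarithmically many bits suffice there to retain the unquantized rate [4], [5].

The combination is harder, because a new neighbor has missed the messages on which a differential encoder relies. Existing remedies include a separate encoder for each link [6], [7], an error floor [8], and one-bit counting protocols whose time is polynomial in the network size [9].

Doostmohammadian and Pequito [10] proposed to broadcast logarithmically quantized states inside gradient tracking. They sought exact convergence over switching weight-balanced networks and left the convergence rate open. Their dynamics need a modification even for exactness. Take two agents with costs $\frac12(x-1\mp d)^2$, where $d>0$ is so small that $1\pm d$ are both quantized to $1$. The states $1\pm d$ with zero trackers then form a non-optimal equilibrium, so [10, Theorem 1] does not hold as stated.

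We answer the underlying question of how fast any quantized algorithm can be. The closest lower bounds concern real-valued first-order methods [1], smooth scalar-state averaging [11], token forwarding [12], and recovery of the whole set of inputs [9]. To our knowledge, no tight tradeoff between alphabet size and convergence time was known.

Our contributions are the following. **1.** We give log-quantized dynamics that need $O(\tau(1+\tau/M^2)^2)$ rounds at fixed accuracy (Theorem 1). **2.** We obtain exact linear convergence with any alphabet and no per-link memory (Theorem 2). **3.** We prove the main result, a matching lower bound for all deterministic algorithms (Theorem 3). **4.** For Laplacian-type algorithms, we show that the cubic slowdown already occurs with fewer than $\tau$ agents (Theorem 4).

## II. Problem Formulation and Assumptions

A network of $n$ agents seeks the minimizer $x^*$ of $F(x)=\frac1n\sum_i f_i(x)$ over $\mathbb R^m$. Only agent $i$ knows $f_i$.

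We write $|\cdot|$ for the Euclidean norm. For vectors indexed by agents, $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. The norm $\|v\|$, mean $\bar v$, variance and covariance use the same normalization. The symbols $O$ and $\Omega$ hide absolute constants unless stated otherwise.

**Assumption 1.** Each $\nabla f_i$ is $1$-Lipschitz and $|\nabla f_i(0)|\le1$. The function $F$ is $1/\kappa$-strongly convex and $|x^*|\le1$. The local costs may be non-convex. ∘

*Averaging* is the case $f_i(x)=\frac12(x-c_i)^2$ with $c_i\in[0,1]$. It embeds in this class for every $m$ and $\kappa$.

**Assumption 2.** In round $t$, agent $i$ hears agent $j$ with weight $w_{ij}(t)\ge0$. The digraph is weight-balanced, and self-loops make $W(t)=[w_{ij}(t)]$ doubly stochastic. For a known $\tau\ge1$, the Laplacian $L(t)=I-W(t)$ satisfies
$$\langle v,L(t)v\rangle=\frac1{2n}\sum_{i,j}w_{ij}(t)(v_i-v_j)^2\ \ge\ \frac{\operatorname{Var}(v)}{\tau}\quad\text{for all }v. \tag{1}$$
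The switching is otherwise arbitrary and unknown to the agents. ∘

**Problem 1.** Find the least number of rounds $T^*(\tau,M,\varepsilon)$ in which, for every $n$, some deterministic algorithm produces outputs with $\frac1n\sum_i|\hat x_i-x^*|^2\le\varepsilon^2$, subject to the following.

1. *Dynamic topology:* The guarantee holds for all costs and graph sequences satisfying Assumptions 1–2.
2. *Finite bandwidth:* In each round, agent $i$ broadcasts one symbol $s_i(t)$ from an alphabet of size $M\ge2$. It observes the total incoming weight of each symbol.
3. *Local computation:* Its symbols and output are arbitrary functions of $i$, $n$, $f_i$ and its past observations.

The lower bound holds in this generality. Our algorithms use no identifiers, and they observe only one scalar $\sum_jw_{ij}(q_j-q_i)$, where $q_j$ is the quantizer output of agent $j$. This is the coupling used in [10].

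## III. Swept Logarithmic Quantization over Dynamic Networks

### A. The Proposed Dynamics

Fix a resolution $\beta\in(0,\frac12]$ and set
$$\rho=\frac{\ln(1/\beta)}{M-1},\qquad \omega=\frac1{\sqrt\tau+\rho\tau},\qquad K=\Big\lceil\frac{1000\rho}{\omega}\Big\rceil,\qquad\delta=\frac\rho K .$$
Define thresholds $\theta_k=e^{-k\delta}$ for $0\le k\le K(M-1)$, the last being $\beta$. For $k\ge1$ put $d_k=\theta_{k-1}-\theta_k\le2\delta\theta_k$.

A *sweep* lasts $K$ rounds. Its $r$-th round uses the $M-1$ thresholds with $k\ge1$ and $k\equiv r \pmod K$. In that round, an agent holding $y\in[0,1]$ broadcasts
$$q_r(y)=\exp\Big(\rho\cdot\operatorname{clip}\Big(\Big\lceil\frac{\ln y+r\delta}{\rho}\Big\rceil+M-2\Big)\Big),$$
where clip projects onto $\{0,\dots,M-1\}$ and $q_r(0)=1$. This is an $M$-level logarithmic quantizer with a shifted input.

The clipped integer counts the thresholds of round $r$ below $y$. Hence
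$$h_r(y):=\sum_{k\equiv r,\ \theta_k<y}d_k$$
is a known multiple of $q_r(y)-1$, and each agent can compute its entry of $L_rh_r(y)$. Here $L_r$ is the Laplacian of that round and $h_r$ acts entrywise. The states stay frozen during the sweep and are then replaced by
$$S(y)=y-\frac1{24}\sum_{r=1}^KL_r\,h_r(y). \tag{2}$$

For signed states $z\in[-1,1]^n$, the agents sweep the positive and negative parts in turn:
$$z\leftarrow S(z_+)-S(z_-). \tag{3}$$
A *balancing run* consists of $\lceil5\cdot10^5\,\omega^{-2}\ln(1/\beta)\rceil$ iterations of (3).

The average-preserving form of (2) is standard [10], [13]. The sweep is a deterministic counterpart of dithering [14]. It prevents the network from always linking only agents that lie just on either side of a threshold.

### B. Convergence of the Proposed Dynamics

**Lemma 1.** *Let $y\in[0,1]^n$ and $y'=S(y)$.*

*(i) The mean is preserved, and $y\in[0,\theta_j]^n$ implies $y'\in[0,\theta_j]^n$.*

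*(ii) We have $\|y'\|^2\le(1+\delta^2/72)\|y\|^2$.*

*(iii) If at least half of the entries of $y$ vanish and $\|y\|\ge2\beta$, then $\|y'\|^2\le(1+\delta^2/72-\omega^2/240000)\|y\|^2$.*

*Proof.* Let $\phi_{ik}\in[0,1]$ be the weight that agent $i$ receives from agents on the other side of $\theta_k$, in the round that uses $\theta_k$. This threshold changes $y_i$ by $-d_k\phi_{ik}/24$ if $y_i>\theta_k$, and by $+d_k\phi_{ik}/24$ otherwise.

**Step I (invariance).** Weight balance preserves the mean. Let $\theta_l$ be the smallest threshold that is at least $y_i$. If $y\in[0,\theta_j]^n$, the increase of $y_i$ is at most $\sum_{j<k\le l}d_k\le\theta_j-y_i$. Its decrease is at most $(\theta_l-\beta)/24\le y_i$. This proves (i). We also note that
$$\sum_rh_r(y_i)=\theta_l-\beta\ge y_i-\beta. \tag{4}$$

**Step II (dissipation).** Put
$$G_i=\sum_kd_k\phi_{ik},\qquad D_i=\sum_kd_k\phi_{ik}|y_i-\theta_k|,\qquad D=\frac1n\sum_iD_i .$$
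For $s>0$, the thresholds within distance $s$ of $y_i$ have $\sum d_k\le2s+2\delta(y_i+s)$. Thus $G_i\le D_i/s+3s+2\delta y_i$. Optimizing over $s$ gives
$$G_i\le2\sqrt{3D_i}+2\delta y_i,\qquad G_i^2\le24D_i+8\delta^2y_i^2. \tag{5}$$

Let $\chi_k$ be the indicator vector of $\{i:y_i>\theta_k\}$, with $k\equiv r$. The entries of $L_r\chi_k$ sum to zero, so
$$\langle y,L_r\chi_k\rangle=\langle y-\theta_k\mathbf 1,L_r\chi_k\rangle=\frac1n\sum_i|y_i-\theta_k|\phi_{ik}.$$
Expanding the square in (2) and using (5), we obtain
$$\|y'\|^2\le\|y\|^2-\frac D{12}+\frac{\|G\|^2}{576}\le\Big(1+\frac{\delta^2}{72}\Big)\|y\|^2-\frac D{24}. \tag{6}$$
This proves (ii).

**Step III (connectivity).** Under the hypotheses of (iii), at least half of the entries of $h_r(y)$ vanish. Its variance is therefore at least $\frac12\|h_r(y)\|^2$. By (1), Cauchy–Schwarz and (4),
$$Q:=\frac1n\sum_r\sum_{i,j}w_{ij}^{(r)}\big(h_r(y_i)-h_r(y_j)\big)^2\ge\frac1\tau\sum_r\|h_r(y)\|^2\ge\frac{\|y\|^2}{4K\tau}.$$

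For an upper bound, note that $|h_r(y_i)-h_r(y_j)|$ is the sum of $d_k$ over the thresholds of round $r$ that separate $y_i$ from $y_j$. Its square is at most $2\sum_kd_kB_k$, where $B_k$ sums $d_{k'}$ over the separating thresholds no farther from $y_i$ than $\theta_k$.

These thresholds form a geometric progression with ratio $e^\rho$. Since $1/(1-e^{-\rho})\le1+1/\rho$,
$$B_k\le2\delta\Big(\theta_{\min}+\frac{\theta_{\max}-\theta_{\min}}{1-e^{-\rho}}\Big)\le2\delta\big(y_i+(2+1/\rho)|y_i-\theta_k|\big).$$
Hence $Q\le4\delta\big(\langle y,G\rangle+(2+1/\rho)D\big)$.

Write $D=\sigma^2\|y\|^2$ with $\sigma\ge0$. The two bounds on $Q$ and (5) give
$$\frac1{16\tau}\le\rho\,(2\sqrt3\,\sigma+2\delta)+(2\rho+1)\sigma^2 .$$
Each of $\rho\omega$, $\omega^2$ and $\rho\omega^2$ is at most $1/\tau$, and $\delta\le\omega/1000$. If $\sigma<\omega/100$, the right side would be below $0.04/\tau$, a contradiction. So $\sigma\ge\omega/100$, and (6) gives (iii). ∎

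**Lemma 2.** *A balancing run takes $O(\tau(1+\rho^2\tau)^2\ln(1/\beta))$ rounds. It preserves the mean and every box $[-\theta_j,1]^n$, and it ends with $\|z_+\|\,\|z_-\|\le3\beta$.*

*Proof.* The round count follows from $K=O(1+\rho^2\tau)$ and $\omega^{-2}\le2\tau(1+\rho^2\tau)$. Lemma 1(i) gives the invariants. It also shows that the new positive and negative parts are entrywise at most $S(z_+)$ and $S(z_-)$.

Let $\Psi=\|z_+\|\|z_-\|\le1$. If $\Psi\ge2\beta$, both norms are at least $2\beta$, and one of the two parts vanishes on at least half of the agents. By Lemma 1, the iteration then multiplies $\Psi$ by at most $\exp(-2\cdot10^{-6}\omega^2)$. If $\Psi<2\beta$, its next value is at most $3\beta$. Thus $\Psi$ enters $[0,3\beta]$ during the run and stays there. ∎

We now turn balancing runs into a solution of Problem 1.

**Theorem 1.** *Let Assumptions 1–2 hold, let $\varepsilon\le\frac14$, and put $\ell=\ln(2m\kappa/\varepsilon)$. Anonymous agents with no knowledge of $n$ reach accuracy $\varepsilon$ in*
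$$O\Big(m\kappa\,\ell^3\,\tau\big(1+\tau\ell^2/M^2\big)^2\Big)$$
*rounds. For averaging, the factor $m\kappa\ell^3$ can be replaced by $\ell^2$.*

*Proof.* **Step I (sign test).** Let $z\in[-1,1]^n$ with $|\bar z|\ge\alpha$, and let $\zeta\in(0,1)$. We show how all but a fraction $\zeta$ of the agents learn the sign of $\bar z$.

Take $\beta=\alpha^2\zeta/48$ and a threshold $\theta\in[\alpha/4,\alpha/2]$. Balance $z$ to obtain $z'$, and then balance $z'_+-\theta\mathbf 1$ to obtain $z''$. Agent $i$ answers "$+$" if $z_i''>-\theta/2$, and "$-$" otherwise.

If $\bar z\ge\alpha$, then $z''$ has mean at least $\alpha/2$, so Lemma 2 gives $\|z''_-\|\le6\beta/\alpha$. If $\bar z\le-\alpha$, then $\|z'_+\|\le3\beta/\alpha$, so $z''+\theta\mathbf 1$ is nonnegative with mean at most $3\beta/\alpha$. In both cases, Markov's inequality bounds the fraction of wrong answers by $48\beta/\alpha^2=\zeta$.

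**Step II (averaging).** To *test a point* $p$, apply Step I to $z_i=(c_i-p)/2$. Use $\alpha=\varepsilon/8$ and $\zeta=\varepsilon^2/(3J)$, where $J=\lceil\log_2(1/\varepsilon)\rceil$.

Each agent bisects its own interval, initially $[0,1]$, for $J$ stages. At midpoint $p$ it tests $p-\varepsilon$, $p$ and $p+\varepsilon$, and keeps the half indicated by the middle test. It outputs the first $p$ at which the outer answers are $(+,-)$. If there is none, it outputs its final midpoint.

Call an agent *faulty* once it errs at a point at distance at least $\varepsilon/2$ from $\bar c$. Consider the stages up to and including the first in which the non-faulty agents have $|p-\bar c|<\varepsilon/2$. By induction, these agents start each such stage with a common interval containing $\bar c$, and the faulty fraction stays at most $3J\zeta=\varepsilon^2$. Indeed, faulty agents shift $\bar z$ by at most $\varepsilon^2/2\le\varepsilon/8$. So Step I applies to every test at distance at least $\varepsilon/2$.

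Any point selected by a non-faulty agent in these stages is within $3\varepsilon/2$ of $\bar c$. If a stage with $|p-\bar c|<\varepsilon/2$ occurs, all non-faulty agents have selected a point by its end. Otherwise their final interval contains $\bar c$ and has length at most $\varepsilon$. The mean squared error is thus at most $\frac94\varepsilon^2+\varepsilon^2$. Halving $\varepsilon$ proves the claim for averaging.

**Step III (optimization).** Start from $x_i=0$ and repeat $x_i\leftarrow\Pi(x_i-\hat g_i)$, where $\Pi$ projects onto the unit ball. Here $\hat g_i$ estimates $g=\frac1n\sum_j\nabla f_j(x_j)$ with root-mean-square error $\eta$. The gradients have norm at most $2$, so $m$ rescaled calls to Step II provide these estimates.

Compare with the sequence $\tilde x\leftarrow\Pi(\tilde x-g)$ started at $0$. After $k$ iterations, the root-mean-square distance from $x_i$ to $\tilde x$ is at most $k\eta$, and so $|g-\nabla F(\tilde x)|\le k\eta$. An exact gradient step contracts by $1-1/\kappa$. The total error is therefore at most $(1-1/\kappa)^k+k^2\eta$. Take $k=\lceil\kappa\ln(2/\varepsilon)\rceil$ and $\eta=\varepsilon/(2k^2)$. ∎

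Combining Lemma 2 with zooming [2], [3] and gradient tracking [15] gives the exact convergence sought in [10].

**Theorem 2.** *Let Assumptions 1–2 hold, and let the agents know a bound $\bar n\ge n\ge2$. With a fixed $M$-level logarithmic alphabet, they compute a common sequence converging to $x^*$. For every $\varepsilon\le\frac12$, its error is at most $\varepsilon$ after*
$$O\Big(m\kappa\ln(2m\kappa)\cdot\tau\ln\bar n\,\big(1+\tau\ln^2\bar n/M^2\big)^2\cdot\ln(1/\varepsilon)\Big)$$
*rounds.*

*Proof.* **Step I (shrinking an interval).** Suppose that the agents hold scalars in a commonly known interval. Rescale it to $[-1,1]$ and balance with $\beta=1/(48\bar n)$. Then $\min(\|z_+\|,\|z_-\|)^2\le1/(16n)$, so either all $z_i\le\frac14$ or all $z_i\ge-\frac14$.

The agents next flood the information that some $z_i<-\frac14$. Informed agents send the top level, and the others send the bottom level. By (1), an informed set $I$ delivers weight at least $|I|(n-|I|)/(n\tau)$ to its complement. At least that many agents become informed, so $O(\tau\ln\bar n)$ rounds suffice.

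All agents then adopt $[-1,\frac14]$ if informed, and $[-\frac14,1]$ otherwise. The interval shrinks by the factor $5/8$, and the mean is unchanged.

**Step II (tracking).** Put $\gamma=1-1/(2\kappa)$, $x_0=0$ and $y_i=\nabla f_i(0)$. At iteration $k$, the trackers $y_i$ have mean $\nabla F(x_k)$ and lie in a common cube. Apply Step I to each coordinate until the half-side is at most $\gamma^k/(2\kappa\sqrt m)$. With $\hat g_k$ the center of the cube, set
$$x_{k+1}=x_k-\hat g_k,\qquad y_i\leftarrow y_i+\nabla f_i(x_{k+1})-\nabla f_i(x_k).$$
Since $|\hat g_k-\nabla F(x_k)|\le\gamma^k/(2\kappa)$, induction gives $|x_k-x^*|\le\gamma^k$ and $|\hat g_k|\le2\gamma^k$. The new trackers lie in the cube with center $\hat g_k$ and half-side $3\gamma^k$. Each iteration therefore uses Step I $O(m\ln(2m\kappa))$ times. ∎

## IV. Optimality among All Quantized Algorithms

Call the agents that send the same symbol in a given round a *class*. Links inside a class improve connectivity but carry no information, an observation also used in [9], [12]. The difficulty is to join the classes without revealing the mean.

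We place the agents at hidden sites along a path and activate only a few path edges per round. We then reweight the population according to its *final* sites. This changes the mean while preserving all flow constraints of an undirected network.

### A. Three Lemmas

We use symmetric graphs of the following form. Any two agents of a class $\mathcal C$, equal or distinct, are joined with weight $1/(2|\mathcal C|)$. The remaining weights $w'_{ij}$, including self-loops, have row sums $\frac12$. Write $\mathcal E(v)=\frac1{2n}\sum w'_{ij}(v_i-v_j)^2$.

**Lemma 3.** *Let $0<g\le1$. If $\mathcal E(u)\ge g\operatorname{Var}(u)$ for all $u$ that are constant on classes, then $\langle v,Lv\rangle\ge\frac g6\operatorname{Var}(v)$ for all $v$.*

*Proof.* Write $v=u+e$, where $u$ consists of the class means. Then $Q:=\langle v,Lv\rangle=\frac12\|e\|^2+\mathcal E(v)$. Since $\mathcal E(e)\le\|e\|^2$, we have $\mathcal E(u)\le2\mathcal E(v)+2\|e\|^2\le4Q$. Thus $\operatorname{Var}(v)=\|e\|^2+\operatorname{Var}(u)\le(2+4/g)Q$. ∎

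The next lemma shows that a total intensity below $M$ on the path edges connects all classes.

**Lemma 4.** *Let $\nu_1,\dots,\nu_N$ be distributions on $M$ symbols, with $N\ge2$. Let $p$ be their average, and put $\Lambda=\min(M,N)-1$ and*
$$E_k(v)=\sum_{a,b}\nu_k(a)\nu_{k+1}(b)\,|v_a-v_b|^2 .$$
*There is $\lambda\in[0,1]^{N-1}$ with $\sum_k\lambda_k\le\Lambda$ such that, for all $v\in\mathbb R^M$,*
$$\sum_k\lambda_kE_k(v)\ge\frac{\operatorname{Var}_p(v)}{10\Lambda}.$$

*Proof.* First fix vectors $v_1,\dots,v_M$ in a Euclidean space. Let $\Sigma$ be the sum of the $\Lambda$ largest values $E_k(v)$. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $v$ under $\nu_k$. Then
$$E_k=\sigma_k^2+\sigma_{k+1}^2+|\mu_k-\mu_{k+1}|^2,$$
so $\sigma_k^2\le\Sigma$ for every $k$.

Choose a symbol $a_k$ with $|v_{a_k}-\mu_k|\le\sigma_k$. Then $|v_{a_k}-v_{a_{k+1}}|\le\sqrt{3E_k}$. After its loops are erased, the walk $a_1,\dots,a_k$ has at most $\Lambda$ steps. Hence $|v_{a_k}-v_{a_1}|\le\sqrt{3\Lambda\Sigma}$.

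Under $\nu_k$, the root-mean-square distance from $v$ to $v_{a_k}$ is at most $\sqrt{2\Sigma}$. Consequently,
$$\operatorname{Var}_p(v)\le\big(\sqrt{2\Sigma}+\sqrt{3\Lambda\Sigma}\big)^2\le10\Lambda\Sigma .$$

So for each vector-valued $v$, some feasible $\lambda$ satisfies the required inequality. The difference of its two sides is affine in $\lambda$ and linear in the Gram matrix of $v$. The minimax theorem, applied to the feasible $\lambda$ and the positive semidefinite matrices of unit trace, gives one $\lambda$ that works for all $v$. ∎

The last lemma shows that such activations mix the path slowly. Inner products on $\mathbb R^N$ are normalized by $N$, and $u_k=k/N$.

**Lemma 5.** *Let $N\ge2$. Let $P_0,\dots,P_{T-1}$ be symmetric stochastic positive semidefinite matrices that map nondecreasing vectors to nondecreasing vectors. If $\langle u,(I-P_t)u\rangle\le\Gamma$ for all $t$, where $0<\Gamma\le\frac1{64}$, then*
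$$\operatorname{Cov}(u,P_{T-1}\cdots P_0u)\ge\tfrac1{32}\,8^{-128\Gamma T}.$$

*Proof.* Put $B=I-P_t$. Since $0\preceq B\preceq I$, every $y$ satisfies
$$\|P_ty-u\|^2\le\|y-u\|^2-\langle y,By\rangle+2\langle u,By\rangle\le\|y-u\|^2+\Gamma .$$
Thus a product $R$ of at most $T_0=\lfloor1/(64\Gamma)\rfloor$ factors has $\|Ru-u\|\le\frac18$. As $\operatorname{Var}(u)\ge\frac1{16}$, it follows that
$$\operatorname{Cov}(u,Ru)\ge\operatorname{Var}(u)-\tfrac18\sqrt{\operatorname{Var}(u)}\ge\tfrac1{32}.$$

Next, all nondecreasing vectors $v,y$ satisfy
$$\operatorname{Cov}(v,y)\ge4\operatorname{Cov}(v,u)\operatorname{Cov}(u,y).$$
By bilinearity, it suffices to check unit step vectors that jump at fractions $p\le p'$. For these, the inequality reads $p(1-p')\ge p(1-p)\,p'(1-p')$.

Apply it with $v=R_2^\top u$ and $y=R_1u$, where $R_1,R_2$ are products of the $P_t$. The quantity $\Phi(R)=4\operatorname{Cov}(u,Ru)$ then satisfies $\Phi(R_2R_1)\ge\Phi(R_2)\Phi(R_1)$. Split the full product into $\lceil T/T_0\rceil\le128\Gamma T+1$ blocks, each with $\Phi\ge\frac18$. ∎

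### B. The Lower Bound

We can now state the main result.

**Theorem 3.** *Let $\tau\ge35000$, $M\ge2$ and $\varepsilon\le10^{-3}$. Suppose that, for infinitely many $n$, some $T$-round algorithm as in Problem 1 solves averaging with accuracy $\varepsilon$ on all undirected networks satisfying Assumption 2. Then*
$$T=\Omega\Big(\tau\big(1+\tau/M^2\big)^2\ln(1/\varepsilon)\Big).$$

*Proof.* Let $N$ be the largest integer with $2160\min(M,N)N\le\tau$, and put $\Lambda=\min(M,N)-1$. Then $N\ge4$, and $N+1$ exceeds both $\tau/(2160M)$ and $\sqrt{\tau/2160}$. Hence
$$N^3/\Lambda\ge\max(N^3/M,\,N^2)=\Omega\big(\tau(1+\tau/M^2)^2\big). \tag{7}$$

**Step I (types and histories).** We use inputs in $\{u_1,\dots,u_N\}$. In each round, every agent is joined with extra weight $w'=\frac12$ to one *partner*. An unmatched agent is its own partner. An agent's observation is then determined by its own symbol $a_t$ and its partner's symbol $b_t$.

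Clip the outputs to $[0,1]$ and round them to a grid of step $\varepsilon$. The mean absolute error is now at most $2\varepsilon$. Restricted to these inputs and observations, each agent's program is one of finitely many *types*. Pass to a subsequence of sizes $n$ along which the type frequencies converge to a distribution $\pi$.

A *history* consists of a type, an input $c$, and symbols $b_0,\dots,b_{T-1}$. It determines all $a_t$ and the output $\hat x$. For a probability law on histories, let $F_t$ be the law of $(a_t,b_t)$, and let $p_t$ be the law of $a_t$.

Put $g=1/(30\Lambda N)$. Call a law *admissible* if its type marginal is $\pi$, every $F_t$ is symmetric, and
$$\sum_{a,b}F_t(a,b)(v_a-v_b)^2\ge g\operatorname{Var}_{p_t}(v)\quad\text{for all }v,t. \tag{8}$$

**Step II (admissible laws are limits of executions).** Fix an admissible law. Assign inputs so that the empirical law of type and input converges to the prescribed one. We construct the graphs round by round.

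Suppose that the empirical law of the histories before round $t$ converges to the prescribed one. Give each agent a desired symbol $b_t$, so that the same holds for the extended histories. Agents that desire their own symbol stay unmatched. Since $F_t$ is symmetric, all but $o(n)$ of the others can be paired as desired. Leave the remainder unmatched.

Call an agent *rare* if its symbol $a$ has $p_t(a)=0$, and *regular* otherwise. Fix a symbol $a^*$ with $p_t(a^*)\ge1/M$. Match each of the $o(n)$ rare agents to a distinct agent sending $a^*$, and leave their former partners unmatched. This changes only $o(n)$ histories.

It remains to check (1). Let $v$ be constant on classes and let $\mu$ be its mean over the regular agents. Put
$$V=\frac1n\sum_{i\text{ regular}}(v_i-\mu)^2,\qquad H=\frac1n\sum_i\big(v_i-v_{\text{partner}(i)}\big)^2=4\mathcal E(v).$$
The contribution of regular pairs to $H$, and the quantity $V$, are quadratic forms in at most $M$ variables. Both are invariant under adding constants. They converge to the left side of (8) and to $\operatorname{Var}_{p_t}$, which is positive definite modulo constants on the support of $p_t$. So for large $n$, the regular pairs contribute at least $gV/2$, uniformly in $v$.

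For large $n$, a rare agent satisfies
$$(v_i-\mu)^2\le2(v_i-v_{a^*})^2+2(v_{a^*}-\mu)^2\le2(v_i-v_{a^*})^2+4MV.$$
Summing over the $o(n)$ rare agents gives $\operatorname{Var}(v)\le3H/g$ for large $n$. By Lemma 3, the connectivity is at least $g/72\ge1/\tau$.

The algorithm must be accurate on these executions. Letting $n\to\infty$, we conclude that every admissible law satisfies
$$\mathbb E\,|\hat x-\mathbb Ec|\le2\varepsilon. \tag{9}$$

**Step III (the hidden path).** We construct a law $\mathbb P$ together with a hidden site $U_t\in\{1,\dots,N\}$. Draw the type from $\pi$, draw $U_0$ uniformly and independently, and set $c=U_0/N$.

Given the process up to time $t$, let $\nu_k$ be the law of $a_t$ conditional on $U_t=k$. Take $\lambda$ from Lemma 4, and set $\lambda_0=\lambda_N=0$. These quantities depend on $t$ but are not random. Using fresh randomness, an agent at site $k$ proceeds as follows.

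- It selects $k'=k+1$ with probability $\lambda_k/2$, or $k'=k-1$ with probability $\lambda_{k-1}/2$.
- If it selects $k'$, it draws $b_t$ from $\nu_{k'}$. Independently, it draws $U_{t+1}$ uniformly from $\{k,k'\}$.
- If it selects neither, it sets $b_t=a_t$ and $U_{t+1}=k$.

Given the entire past, the site crosses the edge $\{k,k+1\}$ from either end with probability $\lambda_k/4$. So $U_t$ is a Markov chain with symmetric transition matrices $P_t$. It remains uniform and is independent of the type.

For $a\ne b$,
$$F_t(a,b)=\sum_k\frac{\lambda_k}{2N}\big[\nu_k(a)\nu_{k+1}(b)+\nu_{k+1}(a)\nu_k(b)\big]. \tag{10}$$
This is symmetric, and Lemma 4 gives (8) with $3g$ in place of $g$. Thus $\mathbb P$ is admissible.

**Step IV (reweighting by the final site).** Let $\varphi(k)=u_k-\bar u\in[-\frac12,\frac12]$, and define
$$d\mathbb P'=(1+\varphi(U_T))\,d\mathbb P .$$
This is a probability law with type marginal $\pi$.

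Put $\varphi_{t+1}(k)=\mathbb E[\varphi(U_T)\mid U_{t+1}=k]$. By the Markov property, an event determined by the end of round $t$ is reweighted by $1+\varphi_{t+1}(U_{t+1})$. After the edge $\{k,k+1\}$ is selected, $U_{t+1}$ is uniform on that edge, regardless of the starting end and of both symbols. Passing to $\mathbb P'$ therefore multiplies the whole $k$-th term of (10) by
$$1+\tfrac12\big(\varphi_{t+1}(k)+\varphi_{t+1}(k+1)\big).$$
In particular, $F_t$ remains symmetric.

The left side of (8) is multiplied by at least $\frac12$, and the variance by at most $\frac32$. So $\mathbb P'$ is also admissible. Applying (9) to both laws and using $\mathbb P\le2\mathbb P'$, we get
$$|\mathbb E'c-\mathbb Ec|\le\mathbb E|\hat x-\mathbb Ec|+2\,\mathbb E'|\hat x-\mathbb E'c|\le6\varepsilon. \tag{11}$$

**Step V (the two means differ).** By construction,
$$\mathbb E'c-\mathbb Ec=\mathbb E[u_{U_0}\,\varphi(U_T)]=\operatorname{Cov}(u,P_{T-1}\cdots P_0u).$$
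The matrix $I-P_t$ is a path Laplacian with weights at most $\frac14$, so $P_t\succeq0$. The matrix $P_t$ maps the successive differences $\Delta_k$ of a vector to
$$(1-\lambda_k/2)\Delta_k+\tfrac14\lambda_{k-1}\Delta_{k-1}+\tfrac14\lambda_{k+1}\Delta_{k+1},$$
so it preserves monotonicity. Finally, $\langle u,(I-P_t)u\rangle\le\Lambda/(4N^3)\le\frac1{64}$.

Lemma 5 and (11) now yield
$$T\ge\frac{N^3}{32\Lambda}\log_8\frac1{192\,\varepsilon}.$$
Together with (7), this proves the theorem. ∎

### C. Small Networks

Theorem 3 lets $n$ grow without bound. For Laplacian-type algorithms this is unnecessary. Say that an averaging algorithm has a *linear readout* if its output is $z_i(T)$, where
$$z_i(0)=\xi c_i,\qquad z_i(t+1)=z_i(t)+\sum_jw_{ij}(t)\big(\psi_t(s_j(t))-\psi_t(s_i(t))\big).$$
The number $\xi$ and the real functions $\psi_t$ are fixed in advance. The encoders remain arbitrary.

**Theorem 4.** *Let $\tau\ge12M^2$, $n=\lfloor\tau/(6M)\rfloor$ and $\varepsilon\le10^{-3}$. Every algorithm with a linear readout needs $\Omega(\tau^3M^{-6}\ln(1/\varepsilon))$ rounds to reach accuracy $\varepsilon$.*

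*Proof.* The mean of $z$ is conserved, so the all-ones input forces $\xi\ge\frac12$. Now take $c_i=u_i=i/n$.

In each round, sort the agents by $z_i(t)$, and write $z^\uparrow(t)$ for the sorted vector. Link the first occurrence of each symbol to its predecessor, if it has one, with weight $w'=\frac14$. These at most $M-1$ links form a spanning tree of the classes. By Cauchy–Schwarz, $\mathcal E(v)\ge\operatorname{Var}(v)/(nM)$ for $v$ constant on classes. Lemma 3 then gives (1).

The links split the sorted list into connected blocks, and the update preserves the sum on each block. Let $P_t$ average over each block. For nondecreasing $v$, the rearrangement inequality gives
$$\langle v,z^\uparrow(t+1)\rangle\ge\langle P_tv,z^\uparrow(t)\rangle .$$
The matrices $P_t$ satisfy Lemma 5 with $N=n$ and $\Gamma=M^3/(12n^3)\le\frac1{64}$. Iterating the inequality, we obtain
$$\varepsilon\ge\operatorname{Cov}(u,z^\uparrow(T))\ge\tfrac1{64}\,8^{-128\Gamma T},$$
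which proves the claim. ∎

Repeating Step I of Theorem 2 gives an algorithm with a linear readout. For fixed $M$, Theorem 4 is therefore tight up to powers of $\ln n$, however small $\varepsilon$ is.

## V. Application to Bandwidth Selection

Theorems 1 and 3 determine how the answer to Problem 1 depends on the network and the alphabet.

**Corollary 1.** *Fix $m$, $\kappa$ and $\varepsilon\le10^{-3}$. Uniformly over $\tau\ge35000$ and $M\ge2$,*
$$T^*(\tau,M,\varepsilon)=\Theta\Big(\tau+\frac{\tau^3}{M^4}\Big),$$
*with constants depending only on $m$, $\kappa$ and $\varepsilon$.*

With $B$ bits per round, the time is of order $\tau+\tau^3/16^B$. The unquantized order $\tau$ is retained exactly when $B\ge\frac12\log_2\tau-O(1)$. Here $B$ counts all bits that an agent sends before the topology can change.

**Comparison with other quantizers.** The swept logarithmic quantizer with level $\rho$ takes order $\tau+\rho^4\tau^3$ rounds at fixed accuracy. By Theorem 3, no uniform, adaptive or vector quantizer with the same number of symbols improves this order.

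**Comparison with a fixed network.** On a fixed graph, an agent can combine $k$ binary rounds to obtain the Laplacian of a $k$-bit number. Ordinary consensus then averages with one-bit messages in $O(\tau\ln(1/\varepsilon)\ln(\tau/\varepsilon))$ rounds. The cubic cost thus arises only when quantization and switching occur together.

## VI. Conclusion and Future Research

We have determined the size-independent worst-case time of quantized distributed optimization as a function of connectivity and bandwidth. A swept logarithmic quantizer attains it.

Three questions remain open. As $\varepsilon\to0$, the upper and lower bounds differ by powers of $\ln(1/\varepsilon)$, and the dependence on $m$ and $\kappa$ has not been optimized. Outside the class of Theorem 4, our lower bound does not exclude a better dependence on $\tau$ at the price of factors that grow with $n$. Finally, it does not cover randomized algorithms when the switching is independent of their coin flips.
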